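# How Much Must Backoff Waste? Throughput Versus Robustness with Empty/Full Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A backoff protocol wastes a slot when the channel is available, a packet is waiting, and nothing is delivered. Bender, Fineman, Gilbert, and Young showed how to deliver $n$ adversarially arriving packets, despite $D$ disrupted slots, while wasting $O(n+D)$ slots in expectation. Their listeners can tell only whether a slot is empty or full. This paper determines how far the dependence on $D$ can be reduced with that feedback, on one channel and against an adaptive adversary.

No protocol makes the waste a vanishing fraction of $D$ as $D/n$ grows, however many access attempts it makes. Quantitatively, expected waste $an+bD$ requires $b\ge 2^{-O(\sqrt{\log a})}/a$. For all large $a$, a new protocol, CHORUS, achieves $b\le 2^{-\Omega(\sqrt{\log a})}/a$, provided that the sender of a busy tone learns whether it broadcast alone. The optimal product $ab$ is then $2^{-\Theta(\sqrt{\log a})}$. For protocols that never broadcast with probability above $1/2$, it is $\Theta(1/\log a)$.

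## 1 Introduction

***Randomized backoff*** [9] lets uncoordinated processes share a resource that serves one of them at a time. A process that meets contention tries less often. An outage of the resource looks like contention, so processes also back off during outages, and the resource may sit idle once it returns.

Bender, Fineman, Gilbert, and Young [4] capture this loss with the notion of ***waste***. A protocol is not charged for a disrupted slot, but it is charged for every available slot that it fails to use. Their protocol, RE-BACKOFF, handles $n$ worst-case arrivals and $D$ disrupted slots with $O(n+D)$ expected waste, using $O(\log^2(n+D))$ expected access attempts per packet. A listening process needs only to sense whether the resource is busy.

When $D$ is much larger than $n$, this guarantee allows far more unused slots than there are packets. That raises three questions.

- *Necessity:* Must disruption cause a proportional loss among the slots that are not disrupted?
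- *Exchange rate:* If a protocol may waste $a$ slots per packet, how small can it make the waste $b$ per disrupted slot?
- *Mechanism:* Does the best exchange rate come from backing off slowly, or is something else required?

**The goal: to price disruption.** We answer these questions for the feedback used in [4]. The proportional loss is unavoidable. Slow backoff gives $b=\Theta(1/(a\log a))$, but this is not optimal. The optimum is smaller by a factor $2^{\Theta(\sqrt{\log a})}$, and it is reached by having small random groups of packets broadcast almost continuously.

**Terminology.** Following [4], the resource is a *channel* and an access attempt is a *broadcast*. We identify a process with its packet, and write $\lg$ for $\log_2$.

**Related work.** Banicescu et al. [2] survey adversarial contention resolution. The closest results differ from ours in the feedback they assume.

*Ternary feedback.* Suppose listeners can distinguish silence, success, and noise. Awerbuch, Richa, and Scheideler [1] use multiplicative updates to exploit a constant fraction of the clear slots, provided the jammer leaves a constant fraction clear. Chang, Jin, and Pettie [6] achieve utilization $1/e-\varepsilon$ under arbitrary arrivals, excluding $O(D)$ slots. Bender et al. [3] obtain $O(n+D)$ waste with polylogarithmic sending and listening. Both of our protocols use the multiplicative updates of this line of work.

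*No collision detection.* Suppose listeners hear successes but cannot tell silence from noise. Bender, Kopelowitz, Kuszmaul, and Pettie [5] show that jamming rules out constant throughput. Chen, Jiang, and Zheng [7] determine the resulting trade-off, whose costs grow with the length of the execution. Both papers exploit a lone packet's inability to tell a jammer from a crowd, and we borrow that idea.

*Empty/full feedback.* Here $O(n+D)$ waste is achievable [4], so the issue is the size of the two constants. We know of no earlier lower bound relating them, and no earlier proof that the term linear in $D$ is necessary. CHORUS takes two devices from [4]: the busy tone, and the rule that newcomers wait for silence.

**Results.** All results concern one channel, empty/full feedback for listeners, and an adaptive adversary that sees past coin tosses but not current ones. For a given protocol, let $W(n,D)$ be the worst-case expected number of wasted slots with at most $n$ packets and at most $D$ disruptions.

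The lower bound says that every protocol is wasteful either on a crowd or on a lone packet. It places no limit on memory, busy tones, or access attempts.

**Theorem 1.** *Let $k\ge4$ and $M,\gamma\ge 2^{10k}$ be integers, and let $T=\gamma M$. Every protocol satisfies at least one of*

$$\text{(i)}\quad W(M,T)\ge 2^{-5k}\,T,\qquad\qquad \text{(ii)}\quad W(1,T)\ge \frac{2^{-10k}\,M}{\gamma^{1/k}\ln\gamma}.$$

It follows that the constant fraction of waste in [4] cannot be made to vanish under heavy disruption.

**Corollary 2.** *For every protocol there is a $c>0$ such that $W(n,D)\ge cD$ for pairs $(n,D)$ with $D/n$ arbitrarily large. Moreover, if $W(n,D)=O(n^\alpha+D^\beta)$ with $\alpha\ge1$ and $\beta\ge 0$, then $\alpha\beta\ge1$.*

Call a protocol ***$(a,b)$-efficient*** if $W(n,D)\le an+bD+o(n+D)$, where $a\ge2$ and $b\ge0$ are constants.

**Corollary 3.** *Every $(a,b)$-efficient protocol has $b\ge 2^{-O(\sqrt{\lg a})}/a$.*

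This bound is attained, up to the constant in the exponent.

**Theorem 4.** *Suppose the sender of a busy tone learns whether it was alone in an undisrupted slot. For every sufficiently large $a$, CHORUS can be configured so that $W(n,D)\le an+bD$ for all $n$ and $D$, where*

$$b=O\!\left(2^{-\frac18\sqrt{\lg a}}\,/\,a\right).$$

*Its expected total number of access attempts is $O(n\sqrt{\lg a}/b)$, regardless of $D$.*

The assumption on busy tones can be dropped if a process may keep sending a tone for at most $a$ slots after its packet is delivered (Section 6.4).

Call a protocol ***cautious*** if, given the past, each process broadcasts with probability at most $1/2$ in every slot. Such protocols cannot reach the optimum.

**Theorem 5.** *Every cautious $(a,b)$-efficient protocol has $b=\Omega(1/(a\lg a))$. For every sufficiently large $a$, some cautious protocol achieves $b=O(1/(a\lg a))$. It uses no busy tones, and its processes leave on success.*

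These results are asymptotic in $a$, and the constants in CHORUS are far too large for practice. One case remains open. If processes must leave on success and also get no feedback on their tones, we show only that the best product $ab$ lies between $2^{-O(\sqrt{\lg a})}$ and $O(1/\lg a)$.

## 2 Model: One Channel with Empty/Full Feedback

Time is slotted. In each slot a process listens, broadcasts its packet, or broadcasts a ***busy tone***. A slot is ***empty*** if it is undisrupted and nobody broadcasts. Otherwise it is ***full***. A listener learns this one bit and nothing more.

A broadcast is a ***solo*** if it is the only broadcast in an undisrupted slot. Two or more broadcasts in an undisrupted slot form a ***collision***. A broadcaster learns only whether its broadcast was a solo. A busy tone thus behaves like a dummy packet.

A packet is ***live*** from its arrival until the packet itself is sent as a solo. That slot is ***successful***. The lower bounds allow a process to stay and broadcast after its success. In our two protocols it leaves at once.

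Processes toss private coins in each slot and may remember everything they have seen. Our protocols need no global clock. The lower bounds inject all packets in slot 1, so a clock would not help against them. RE-BACKOFF is first described on two channels and then implemented on one [4]; we use one channel throughout.

**The adversary.** At the start of each slot, the adversary chooses how many packets arrive and whether to ***disrupt*** the slot. It may be randomized. It knows everything about earlier slots, including the coins tossed in them, but it does not know the processes' coins for the current slot.

**Waste.** A slot is ***wasted*** if some packet is live and the slot is neither disrupted nor successful. An undisrupted slot spent on a busy tone while a packet is live is therefore wasted.

**Broadcast probabilities.** Given the past, processes broadcast independently, with probabilities $\pi_j$. An undisrupted slot is then empty with probability $q=\prod_j(1-\pi_j)$. We repeatedly use

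$$\Pr[\text{solo by } i]=q\,\frac{\pi_i}{1-\pi_i}\ \ (\pi_i<1),\qquad \sum_j\pi_j\le\ln\frac1q,\qquad 1-\pi\ge4^{-\pi}\ \ (0\le\pi\le\tfrac12).\tag{1}$$

## 3 Algorithm

CHORUS has two integer parameters, $k\ge4$ and $L\ge2^{64k^2}$. Set

$$R=2^k,\qquad \delta=R^{-2},\qquad F=RL.$$

Empty slots divide time into ***rounds***. Each round ends with its only empty slot. A round is cut into ***frames*** of $F$ slots, and its first frame is cut into $R$ ***blocks*** of $L$ slots. The end of a round cuts short the current frame and block. Every packet that has heard an empty slot knows all these boundaries.

> **CHORUS for an inactive packet**
>
> - On arrival, listen until a slot is empty. Then become ***active*** with ***rate*** $p=1/R$.
>
> **CHORUS for an active packet with rate $p$**
>
> - At the start of each block, join that block's ***chorus*** with probability $3kp$.
> - While not in a chorus, broadcast the packet with probability $p$ in each slot.
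> - While in a chorus, broadcast with probability $1-\delta$ in each slot. A fresh fair coin decides whether the broadcast is the packet or a busy tone.
> - If a busy tone is a solo, become the block's ***holder***, and send a busy tone in every remaining slot of the block.
> - If the packet is a solo, leave.
> - After each frame with no empty slot, set $p\leftarrow p/4$.
> - After each empty slot, set $p\leftarrow\min\{2p,1/R\}$.

Membership in a chorus and the role of holder both expire with the block. Note that $3kp\le 3k/2^k<1$.

## 4 Protocol and Adversary Design

This section is intuition only. The proofs do not depend on it.

By disrupting slots, an adversary can make a lone packet experience an execution with many packets. Every empty slot of that execution is then wasted. A protocol with small $b$ must therefore keep all but an $O(b)$ fraction of slots full when a crowd is present, while still delivering a packet every $O(a)$ slots. The product $ab$ is roughly the number of empty slots per success.

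The simplest way to keep slots full is to run at high contention. With $\lambda$ expected broadcasts per slot, successes are $\lambda$ times as frequent as empty slots, and one occurs every $e^\lambda/\lambda$ slots. This gives $ab\approx1/\log a$.

A chorus does better. If $g$ packets each broadcast with probability $1-\delta$, a solo is about $g/\delta$ times as likely as silence. Left alone, however, the chorus would drain completely and then fall silent. The busy tone prevents this. Each solo by a member appoints a holder with probability $1/2$, and the holder fills the rest of the block.

To get through $2^k$ blocks without silence, we need $\delta=2^{-\Theta(k)}$ and a random chorus of expected size $\Theta(k)$. Such a chorus takes $\delta^{-\Theta(k)}=2^{\Theta(k^2)}$ slots to produce a solo. Thus $a=2^{\Theta(k^2)}$ and $ab\approx2^{-k}$.

The lower bound shows that this calculation is unavoidable. The adversary disrupts a slot when between $1$ and $k$ packets are almost certain to broadcast. In the remaining slots, solos are either rare or accompanied by empty slots.

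The difficulty is to show that many slots remain. A protocol could keep one packet broadcasting forever, or use the feedback to assemble groups of just the right size. The adversary handles the first tactic by inspecting random slots and ignoring, from then on, the near-certain broadcasters it finds. The second tactic fails because a history with few empty slots carries little information.

## 5 Waste Analysis: The Lower Bound

This section establishes Theorem 1. Omitted proofs, here and in later sections, are in Appendix A.

**Overview.** Section 5.1 bounds the empty slots of a crowd by the waste of a lone packet. Section 5.2 defines the adversary and shows that it permits few solos. Section 5.3 shows that it nevertheless leaves many slots undisrupted.

### 5.1 Impersonating a Crowd

A ***random batch*** has $M$ candidates. Each is ***present*** independently with probability $1/2$, and the present candidates arrive in slot 1. We consider slots $1,\dots,T$, and no later slot is disrupted. A slot is ***crowded*** if at least $M/4$ packets are live at its start. Let $N_0$ be the number of empty slots among the first $T$.

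**Lemma 6.** *If an adversary against a random batch disrupts every slot $t\le T$ that is not crowded, then $\mathbb E[N_0]\le2W(1,T)$.*

### 5.2 The Adversary

Fix $k,M,\gamma,T$ as in Theorem 1. The parameters of this section are separate from those of CHORUS. Set

$$\rho=2^{-4k},\qquad \theta=\frac{\gamma^{-1/k}}{256},\qquad m=\frac{M}{40(k+2)},\qquad w=\frac{2^{-10k}M}{\gamma^{1/k}\ln\gamma}.$$

For the rest of Section 5, assume that alternative (ii) fails, so $W(1,T)<w$.

**Lemma 7.** *Each of $(k+1)\theta^kT$, $\ \frac{2w}{\theta}\ln\frac{T}{2w}$, and $2^{11}$ is at most $\rho m/16$.*

The adversary maintains a set of ***marked*** candidates, initially empty. At the start of a slot, a present packet is

- ***fresh*** if it has never made a solo of either kind;
- ***open*** if it is fresh and unmarked;
- ***heavy*** if its broadcast probability in this slot exceeds $1-\theta$.

A ***history*** is a string $h\in\{\text{empty},\text{full}\}^T$. Let $H$ be the history that actually occurs. Give each candidate coins for all $T$ slots; the adversary tosses them on behalf of a process that has left.

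For a history $h$, define a bit $y_{i,t}(h)$ as follows. Run candidate $i$ on its coins through slot $t-1$. Whenever it broadcasts, tell it that the broadcast was not a solo. Whenever it listens, give it the corresponding bit of $h$. Set $y_{i,t}(h)=1$ if $i$ is present and would now broadcast in slot $t$ with probability exceeding $1-\theta$, and set it to $0$ otherwise.

For fixed $h$, this bit depends only on the presence and coins of $i$. It uses only the first $t-1$ bits of $h$. If $i$ is fresh at the start of slot $t$, then $y_{i,t}(H)=1$ exactly when $i$ is heavy.

> **The adversary in slot $t\le T$**
>
> - Leave the slot undisrupted if it is crowded and the number of heavy open packets is either $0$ or at least $k+1$. Otherwise disrupt it.
> - After the slot, independently with probability $m/T$, ***inspect*** it. Read the bits $y_{i,t}(H)$ of the unmarked candidates in index order, until $k+1$ ones are found or no candidates remain. Mark the candidates found.

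By Lemma 6, $\mathbb E[N_0]\le2w$. Let $A$ count the solos in slots $1,\dots,T$ made by packets that were open at the start of the slot.

**Lemma 8.** $\mathbb E[A]\le\rho m/8$.

### 5.3 Counting Undisrupted Slots

An inspection is ***decisive*** if it finds either $0$ or $k+1$ ones. The inspections can also be run with a fixed history $h$ in place of $H$, using the same presence bits, coins, and inspection times. Let $V(h)$ be the resulting number of decisive inspections. The actual number is $V(H)$.

**Lemma 9.** *For every fixed history $h$, $\Pr[V(h)<\rho m/2]\le e^{-\rho m/8}$.*

The history $H$ depends on the packets in a complicated way. It has few empty slots, though, so a union bound covers its likely values.

**Lemma 10.** $\Pr[V(H)<\rho m/2]\le0.26$.

Let $Z$ be the number of inspected slots that are undisrupted.

**Lemma 11.** *Slot $T$ is crowded with probability at least $0.79$. Whenever it is crowded, $Z\ge V(H)-A$.*

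The inspected slots are a random sample of all slots. This gives the next lemma, which is alternative (i) and completes the proof of Theorem 1.

**Lemma 12.** *The expected number of wasted slots is at least $2^{-5k}T$.*

## 6 Waste Analysis: CHORUS

Fix an adversary that injects at most $n$ packets and disrupts at most $D$ slots. The ***contention*** $X_t$ is the sum of the rates of the active packets in slot $t$. Chorus members contribute their rates, not their broadcast probabilities.

Contention never increases within a round. Let $x_r$ and $x'_r$ be its values in the first slot and the empty slot of round $r$. Either is taken to be $0$ if that slot never occurs.

**Overview.** We first bound the total contention at the starts of rounds. We then show that contention above a constant is rarer by a factor $R$. That factor pays for the frames in which the choruses are too large to make progress.

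### 6.1 Charging to Successes

There are at most $n$ successful slots. An empty slot at contention $X_t$ could instead have been successful, with odds at least $X_t$.

**Lemma 13.** $\mathbb E\big[\sum_r x'_r\big]\le n$ *and* $\mathbb E\big[\sum_r x_r\big]\le3n$.

### 6.2 Bounding High Contention

**Lemma 14.** *Given the past, a block that starts with contention greater than $1$ contains an empty slot with probability at most $3\delta$.*

A round that survives its first frame lowers the rates of its packets, even after the final doubling. Lemma 14 therefore makes it hard for contention to climb.

**Lemma 15.** *Let $v_r=\max\{x_r-2,0\}$. Then $\mathbb E\big[\sum_r v_r\big]\le38n/R$.*

### 6.3 Wasted Slots and Access Attempts

**Lemma 16.** *The expected number of full wasted slots is at most $104Ln$.*

Disruption enters the bound only through the empty slots.

**Lemma 17.** *The expected number of empty wasted slots is at most $Ln+2D/F$.*

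**Lemma 18.** *The expected total number of broadcasts is at most $10kFn$.*

To obtain Theorem 4, take $L=\lfloor a/105\rfloor$ and $k=\lfloor\sqrt{\lg L}/8\rfloor$. For large $a$ we have $k\ge4$, and $L\ge2^{64k^2}$ holds by construction. Lemmas 16 and 17 give $W(n,D)\le an+bD$ with

$$b=\frac2F=\frac{2}{2^kL}=O\!\left(2^{-\frac18\sqrt{\lg a}}/a\right).$$

Lemma 18 bounds the expected number of attempts by $20kn/b$.

### 6.4 Busy Tones Without Feedback

Suppose tones are not acknowledged, but a process may remain after its success. This is allowed for one slot in the single-channel protocol of [4], and for longer in [8].

Modify CHORUS as follows. A member whose fair coin calls for a tone sends its packet instead. If that broadcast is a solo, the process serves as holder and leaves when the block ends.

For the analysis, treat that solo as a tone and treat the holder as live until it leaves. The only change is then an additional departure at the end of a block. Departures cannot increase the contention, or the maximum level used in the proof of Lemma 17. The proofs of Lemmas 13–18 therefore apply unchanged.

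## 7 Cautious Protocols: Backing Off Slowly

A cautious protocol has no near-certain broadcasters, so the adversary needs no inspections.

**Lemma 19.** *Every cautious $(a,b)$-efficient protocol has $b=\Omega(1/(a\lg a))$.*

The matching protocol is a lopsided version of the multiplicative updates in [1, 6]. It has one parameter $B\ge2$.

> **Slow backoff**
>
> - On arrival, set $p=1/2$.
> - In each slot, broadcast the packet with probability $p$, and leave on success.
> - After a full slot, set $p\leftarrow2^{-1/B}p$. After an empty slot, set $p\leftarrow\min\{2p,1/2\}$.

**Lemma 20.** *Slow backoff has $W(n,D)\le O(B/\lg B)\,n+D/B$.*

Taking $B$ to be a small constant times $a\lg a$ completes the proof of Theorem 5.

## A Omitted Proofs

### Impersonating a Crowd

**Proof of Lemma 6.** Let $\mathcal B$ be the batch adversary, and fix a candidate $i$. We construct an adversary that injects one real packet, which plays the role of $i$. It samples the presence of the other candidates and simulates their processes, together with $\mathcal B$.

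In slot $t\le T$, it computes the decision of $\mathcal B$ and tosses the coins of the simulated processes. It disrupts the real slot exactly when $\mathcal B$ disrupts or some simulated process broadcasts. After the slot, it sees what the real process did and gives the simulated processes their feedback. It never uses the real process's current coins, and it disrupts at most $T$ slots.

If the real process listens, it hears a full slot exactly when the batch slot is full. If it broadcasts, it has a solo exactly when it has one in the batch. The combined execution is therefore distributed as the batch execution conditioned on $i$ being present.

Every slot that is empty in the batch while $i$ is live is wasted in the real execution. The expected number of these slots is thus at most $W(1,T)$ given that $i$ is present, and at most $W(1,T)/2$ unconditionally.

Every empty slot is crowded, so summing over $i$ counts it at least $M/4$ times. Hence $(M/4)\,\mathbb E[N_0]\le(M/2)\,W(1,T)$. ∎

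### The Adversary

**Proof of Lemma 7.** We have $\rho m/16=2^{-4k}M/(640(k+2))$. For $k\ge4$,

$$640(k+1)(k+2)\le2^{4k}\qquad\text{and}\qquad 2^{11}\cdot640(k+2)\le2^{6k}.$$

The first inequality gives $(k+1)\theta^kT=(k+1)2^{-8k}M\le\rho m/16$. The second gives $2^{11}\le2^{11-10k}M\le\rho m/16$. Finally, $T/(2w)\le\gamma^{1+1/k}\,2^{10k}\ln\gamma\le\gamma^4$, so

$$\frac{2w}{\theta}\ln\frac T{2w}\le\frac{2^{9-10k}M}{\ln\gamma}\cdot4\ln\gamma=2^{11-10k}M\le \frac{\rho m}{16}.\qquad∎$$

**Proof of Lemma 8.** Let $q_t$ be the probability that slot $t$ is empty, given the past and the adversary's decision. It is $0$ in a disrupted slot. Put $\phi(q)=q\ln(1/q)$ and $\phi(0)=0$.

Consider an undisrupted slot with no heavy open packet. Every open packet has $1-\pi_i\ge\theta$. By (1), the probability of a solo by an open packet is at most

$$\frac{q_t}{\theta}\sum_{i\text{ open}}\pi_i\le\frac{\phi(q_t)}{\theta}.$$

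Any other undisrupted slot has at least $k+1$ heavy packets. Fix $k+1$ of them. A solo requires at least $k$ of these to be silent, which has probability at most $(k+1)\theta^k$.

Now $\sum_t\mathbb E[q_t]=\mathbb E[N_0]\le2w$, and $2w/T\le1/e$. The function $\phi$ is concave, and it is increasing on $[0,1/e]$. Jensen's inequality and Lemma 7 give

$$\mathbb E[A]\le\frac T\theta\,\phi\!\left(\frac{2w}T\right)+(k+1)\theta^kT\le\frac{\rho m}{16}+\frac{\rho m}{16}.\qquad∎$$

### Counting Undisrupted Slots

**Proof of Lemma 9.** Condition on the complete record of inspections before slot $t$: their times, the bits read, and the values of those bits. Given the times, each bit to be read is determined by the earlier answers. Since $h$ is fixed, the record is an intersection of events that each concern a single candidate. The candidates therefore remain independent.

For an unmarked candidate, every bit read so far was $0$. This is certain if the candidate is absent, so its conditional probability of being present is at most $1/2$. The bits $y_{i,t}(h)$ of the unmarked candidates are thus independent, with means at most $1/2$.

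Let $Y$ be their sum and $\nu$ its mean. An inspection of slot $t$ is decisive exactly when $Y=0$ or $Y\ge k+1$.

- If $\nu\le2k$, then (1) gives $\Pr[Y=0]\ge4^{-\nu}\ge\rho$.
- If $\nu>2k\ge8$, then Chebyshev's inequality gives $\Pr[Y\le k]\le\Pr[|Y-\nu|\ge\nu/2]\le4/\nu\le1/2$.

In either case, slot $t$ has a decisive inspection with conditional probability at least $\rho m/T$. So $V(h)$ stochastically dominates a binomial variable with mean $\rho m$. The Chernoff bound for falling below half the mean gives $e^{-\rho m/8}$. ∎

**Proof of Lemma 10.** Markov's inequality gives $\Pr[N_0>8w]\le1/4$.

For real $0<x\le T$, at most $(eT/x)^x$ histories have $x$ or fewer empty slots. For $x=8w$, the logarithm of this number is at most

$$8w\ln\frac{T}{2w}\le\frac{2w}\theta\ln\frac T{2w}\le\frac{\rho m}{16}.$$

By Lemma 9, the probability that some such history $h$ has $V(h)<\rho m/2$ is at most $e^{-\rho m/16}$. By Lemma 7, this is less than $0.01$. Outside these two events, $V(H)\ge\rho m/2$. ∎

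**Proof of Lemma 11.** Let $K$ be the final number of marked candidates. There are $m$ inspections in expectation, so $\mathbb E[K]\le(k+1)m$. With Lemma 8, this gives

$$\mathbb E[A+K]\le(k+2)m=M/40.$$

Hence $A+K>M/8$ with probability at most $1/5$. By Hoeffding's inequality, fewer than $3M/8$ candidates are present with probability at most $e^{-M/32}<0.01$.

A delivered packet was either open or marked when it made its first solo. So at most $A+K$ packets are delivered in the first $T$ slots. With probability at least $0.79$, at least $M/4$ packets therefore remain live, and slot $T$ is crowded.

Now suppose slot $T$ is crowded. Then so is every earlier slot. Consider a decisive inspection of slot $t$.

- If it finds no ones, then no open packet was heavy, and the slot was undisrupted.
- If it finds $k+1$ candidates that were all fresh at the start of slot $t$, then these were open and heavy. Again the slot was undisrupted.
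- Otherwise it finds a candidate that was unmarked but not fresh. That candidate was open when it made its first solo, so it is counted in $A$.

A candidate is marked when found, so it is found at most once. The third case therefore occurs at most $A$ times, and $Z\ge V(H)-A$. ∎

**Proof of Lemma 12.** Let $G$ be the event that slot $T$ is crowded and $V(H)\ge\rho m/2$. Lemmas 10 and 11 give $\Pr[G]\ge1/2$. In every execution, $Z\ge(\rho m/2)\mathbf 1_G-A$. Therefore

$$\mathbb E[Z]\ge\rho m/4-\rho m/8=\rho m/8.$$

Let $U$ be the number of undisrupted slots among the first $T$. The decision to inspect a slot is independent of whether it was disrupted, so $\mathbb E[Z]=(m/T)\,\mathbb E[U]$. Hence $\mathbb E[U]\ge\rho T/8$.

Each of these $U$ slots is crowded, and at most $M$ of them are successful. The expected waste is at least

$$\rho T/8-M\ge(2^{-4k-3}-2^{-10k})\,T\ge2^{-4k-4}T\ge2^{-5k}T.$$

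By averaging, the same bound holds for some fixed set of present candidates, so the number of packets can be chosen in advance. ∎

### Consequences of the Lower Bound

**Proof of Corollary 2.** If $\limsup_{D\to\infty}W(1,D)/D>0$, the first claim holds with $n=1$. Otherwise take $k=4$ and fix any integer $\gamma\ge2^{40}$. The right side of (ii) is a positive constant times $T$, so (ii) fails for large $M$. Thus $W(M,\gamma M)\ge2^{-20}\gamma M$.

For the second claim, suppose $\alpha\beta<1$. In particular $\beta<1$. Choose $\alpha'>\alpha$ and $k\ge4$ with $\alpha'\beta+\alpha'/k<1$. Let $\gamma=\lceil M^{\alpha'-1}\rceil$ and let $M\to\infty$, so that $T=\Theta(M^{\alpha'})$.

Then $W(M,T)=O(M^\alpha+T^\beta)=o(T)$, so (i) fails. Also $W(1,T)=O(M^{\alpha'\beta})=o\big(M/(\gamma^{1/k}\ln\gamma)\big)$, so (ii) fails. This contradicts Theorem 1. ∎

**Proof of Corollary 3.** Take $k=\max\{4,\lceil\sqrt{\lg a}\,\rceil\}$ and $\gamma=\lceil a\rceil2^{10k}$. One alternative of Theorem 1 holds for infinitely many $M$. Divide it by $T$ and let $M\to\infty$.

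Alternative (i) gives $b\ge2^{-5k}-a/\gamma\ge2^{-6k}$. Alternative (ii) gives

$$b\ge\frac{2^{-10k}}{\gamma^{1+1/k}\ln\gamma}.$$

Here $\gamma\le a\,2^{10k+1}$, $\gamma^{1/k}\le2^{k+11}$, and $\ln\gamma=O(k^2)$. In both cases $b\ge2^{-O(k)}/a$. ∎

### Contention in CHORUS

Probabilities for a single slot are conditioned on the past, on the adversary's decision, and on the membership of the current chorus. The conditional probabilities of success, summed over all slots, have expectation at most $n$.

**Proof of Lemma 13.** A slot that is disrupted or has a holder cannot be empty. In any other slot, let $q$ be the probability that it is empty.

By (1), a nonmember with rate $p$ succeeds with probability at least $qp$. A member succeeds with probability $q(1-\delta)/(2\delta)\ge q\ge qp$. The slot is therefore successful with probability at least $qX_t$. Summing over slots gives $\mathbb E[\sum_rx'_r]\le n$.

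Let $n_r$ be the number of packets activated at the start of round $r$. Then $x_1=0$ and

$$x_{r+1}\le2x'_r+n_{r+1}/R.\tag{2}$$

Summing over $r$ gives $\mathbb E[\sum_rx_r]\le2n+n/R\le3n$. ∎

**Proof of Lemma 14.** Let $u_g$ be the supremum of the probability that the rest of a block contains an empty slot, over all adversaries and all states with $g$ live members and no holder. Clearly $u_0\le1$.

Let $g\ge1$. Consider three outcomes of an undisrupted slot: silence, a member's success, and a member's solo tone. Their probabilities are in the ratio

$$\delta\ :\ g(1-\delta)/2\ :\ g(1-\delta)/2.$$

Until one of them occurs, there are still $g$ members and no holder. The first to occur is silence with probability at most $\delta$, and a member's success with probability at most $1/2$. After a solo tone, the block has no empty slot. So $u_g\le\delta+u_{g-1}/2$, and induction gives $u_g\le2\delta+2^{-g}$.

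If the block starts with contention $X>1$, the initial size $g$ of its chorus satisfies

$$\mathbb E[2^{-g}]=\prod_i\left(1-\tfrac32kp_i\right)\le e^{-3kX/2}\le4^{-k}=\delta.$$

The probability of an empty slot is therefore at most $3\delta$. ∎

**Proof of Lemma 15.** Call round $r$ *bad* if it ends within its first frame and $x'_r>1$. The last block of a bad round starts with contention greater than $1$ and contains an empty slot. By Lemma 14 and a union bound over blocks, a round is bad with probability at most $3\delta R=3/R$, given the past at its start.

By (2), $v_{r+1}\le\max\{2x'_r-2,0\}+n_{r+1}/R$. We bound the maximum in three cases.

- If the round outlasts its first frame, then $x'_r\le x_r/4$, and the maximum is at most $v_r/2$.
- If it ends within its first frame and is not bad, the maximum is $0$.
- If it is bad, the maximum is at most $2x_r$.

Let $S=\mathbb E[\sum_rv_r]$, which is finite by Lemma 13. Since $v_1=0$,

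$$S\le\frac S2+\frac6R\,\mathbb E\Big[\sum_rx_r\Big]+\frac nR\le\frac S2+\frac{19n}R.$$

Hence $S\le38n/R$. ∎

### Wasted Slots and Access Attempts

**Proof of Lemma 16.** A full wasted slot is a collision or a solo tone. We cover these slots by four classes.

*A. Slots in which a holder is appointed or present.* This class includes every solo tone. In each slot, an appointment is exactly as likely as a member's success. There are thus at most $n$ appointments in expectation, each accounting for at most $L$ slots. The class contributes at most $Ln$.

*B. Frames that start with contention greater than $3$.* The $j$th frame of round $r$ starts with contention at most $x_r/4^{j-1}$. If the round has $j\ge1$ frames in this class, then $x_r>3\cdot4^{j-1}\ge j+2$, so $j\le v_r$. By Lemma 15, the class contributes at most $F\cdot38n/R=38Ln$.

*C. Blocks with at least $32k$ initial members, in rounds with $x_r\le3$.* By a union bound over sets of $32k$ packets, each block of such a round has that many members with probability at most

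$$\frac{(3kx_r)^{32k}}{(32k)!}\le\frac{x_r}3\left(\frac{9e}{32}\right)^{32k}\le\frac{x_r}{3R}.$$

A round has at most $R$ blocks, each of length at most $L$. By Lemma 13, the class contributes at most $(L/3)\,\mathbb E[\sum_rx_r]\le Ln$.

*D. All other collisions.* These occur in undisrupted slots with no holder, with $X_t\le3$, and with $g<32k$ live members. In such a slot, (1) shows that all nonmembers are silent with probability at least $4^{-3}=1/64$.

If $g=0$, a collision has probability at most $X_t$, and a success has probability at least $X_t/64$. If $g\ge1$, a success has probability at least

$$\frac1{64}\cdot\frac{1-\delta}2\,\delta^{g-1}\ge\frac{\delta^{32k}}{64}=\frac{2^{-64k^2}}{64}\ge\frac1{64L}.$$

In both cases a collision is at most $64L$ times as likely as a success. The class contributes at most $64Ln$.

The four contributions sum to $104Ln$. ∎

**Proof of Lemma 17.** An active packet has rate $2^{-\ell}/R$ for some integer $\ell\ge0$, which we call its *level*. Let $\Lambda$ be the maximum level of an active packet, or $0$ if there is none. Empty wasted slots are of three kinds.

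If no packet is active, the slot activates a waiting packet. There are at most $n$ such slots.

If some packet is active and $\Lambda=0$, then $X_t\ge1/R$. By Lemma 13, there are at most $Rn$ such slots in expectation.

If $\Lambda>0$, the slot lowers $\Lambda$ by $1$. Activations and departures never raise $\Lambda$. It rises, by $2$, only after a frame of $F$ full slots throughout which some packet was live. Each of those slots is disrupted, successful, or counted in Lemma 16. The expected number of slots of the third kind is therefore at most

$$\frac{2(D+n+104Ln)}F\le\frac{2D}F+14n.$$

The lemma follows because $1+R+14\le L$. ∎

**Proof of Lemma 18.** The contention, summed over the slots of round $r$, is at most $Fx_r(1+\frac14+\frac1{16}+\cdots)=\frac43Fx_r$. By Lemma 13, nonmembers make at most $4Fn$ broadcasts in expectation.

Each block of round $r$ has at most $3kx_r$ members in expectation. Each member, including a holder, broadcasts at most $L$ times in the block. Members therefore make at most $3kRL\cdot3n=9kFn$ broadcasts in expectation. Since $k\ge4$, the total is at most $10kFn$. ∎

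### Cautious Protocols

**Proof of Lemma 19.** An $(a,0)$-efficient protocol is $(a,b)$-efficient for every $b>0$, and the claim is immediate for $b\ge1/10$. So assume $0<b<1/10$.

Let $\gamma=\lceil8a\rceil$ and $T=\gamma M$, with $M$ large. Run a random batch, and among the first $T$ slots disrupt exactly those that are not crowded. Lemma 6 gives $\mathbb E[N_0]\le2W(1,T)\le3bT$.

Let $S$ be the number of successes in these slots. The protocol is cautious, so by (1) a slot that is empty with probability $q$ is successful with probability at most $2q\ln(1/q)$. Jensen's inequality, applied as in Lemma 8, gives

$$\mathbb E[S]\le6bT\ln\frac1{3b}.$$

Suppose $\mathbb E[S]\le M/32$. Then $S>M/8$ with probability at most $1/4$. Also, fewer than $3M/8$ candidates are present with probability at most $1/4$. So with probability at least $1/2$, all $T$ slots are crowded and undisrupted. It follows that

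$$W(M,T)\ge T/2-M\ge3T/8.$$

This contradicts $W(M,T)\le aM+bT+o(T)\le T/8+T/10+o(T)$.

Hence $6b\gamma\ln(1/(3b))>1/32$. Thus $b\ln(1/b)=\Omega(1/a)$, which implies $b=\Omega(1/(a\lg a))$. ∎

**Proof of Lemma 20.** Let $X_t$ be the sum of the broadcast probabilities in slot $t$. By (1), a slot is at least $X_t$ times as likely to be successful as to be empty. Hence

$$\mathbb E\Big[\sum_{t\text{ empty}}X_t\Big]\le n.\tag{3}$$

An arrival raises the contention by $1/2$, and an empty slot raises it by at most $X_t$. The expected total increase is thus at most $3n/2$. A full slot lowers it by at least $(1-2^{-1/B})X_t\ge X_t/(2B)$. Contention starts at $0$ and stays nonnegative, so

$$\mathbb E\Big[\sum_{t\text{ full}}X_t\Big]\le3Bn.$$

In expectation, at most $12Bn/\lg B$ collisions therefore have $X_t>(\lg B)/4$. In any other undisrupted slot, a collision has probability at most $X_t$, and a success has probability at least $X_t4^{-X_t}\ge X_t/\sqrt B$. These slots contribute at most $\sqrt B\,n$ collisions in expectation. The total number $C$ of collisions thus satisfies $\mathbb E[C]=O(B/\lg B)\,n$.

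It remains to count the empty wasted slots. Let $\Lambda$ be the maximum of $\lg(1/(2p))$ over the live packets, or $0$ if there are none. An empty wasted slot with $\Lambda<1$ has $X_t>1/4$. By (3), there are at most $4n$ of these in expectation.

An empty slot with $\Lambda\ge1$ lowers $\Lambda$ by $1$. Only a full slot can raise $\Lambda$, by at most $1/B$, and there are at most $D+n+C$ full slots. The expected waste is therefore at most

$$\mathbb E[C]+4n+\frac{D+n+\mathbb E[C]}B=O(B/\lg B)\,n+\frac DB.\qquad∎$$
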